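\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator*{\argmin}{argmin}

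\title{Linear convergence and worst-case rates of proximal alternating minimization for symmetric tensor eigenvalue problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the proximal alternating minimization (PAM) algorithm that Chen, Zhu and Cartis use inside a Dinkelbach method for symmetric tensors of order $d$ and dimension $n$. They obtain convergence to a KKT point of a multilinear model at the rate $O(k^{-1/(N-2)})$, where $N=d(3d-3)^{dn-1}$. We prove that, for all symmetric tensors outside an algebraic hypersurface, the convergence is R-linear from every starting point. For an arbitrary symmetric tensor, we show that starting from the previous Dinkelbach iterate lowers $N$ to $d(3d-3)^{d(n-1)/2-1}$. If the regularization term is also symmetrized, then the limit is an eigenvector and $N$ drops to $d(3d-3)^{n-2}$. The last value is optimal up to the factor $6^{n-2}$, which is independent of $d$. As an application, we obtain a Dinkelbach method with one PAM sweep per iteration that always converges to a generalized eigenpair.

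\medskip\noindent\textbf{Keywords} Symmetric tensor -- Generalized eigenpair -- Alternating minimization -- Kurdyka--{\L}ojasiewicz exponent -- Linear convergence.

\noindent\textbf{Mathematics Subject Classification} 65H17 -- 15A69 -- 90C26
\end{abstract}

\section{Introduction}\label{Sec1}

Eigenvalues of symmetric tensors appear in rank-one approximation, diffusion imaging and polynomial optimization. Let $\A$ and $\B$ be real symmetric tensors of even order $d$ and dimension $n$, with $\B$ positive definite. Following Chang, Pearson and Zhang \cite{CPZ}, a generalized eigenpair is a solution $(\theta,\x)$ of
\begin{equation}\label{GEP}
\A\x^{d-1}=\theta\B\x^{d-1},\qquad \x\in S=\{\x\in\R^n:\|\x\|=1\}.
\end{equation}
The choice $\B\x^d=\|\x\|^d$ gives the Z-eigenpairs. The best known solvers are the shifted power methods of Kolda and Mayo \cite{KM11,KM14}, which update a single vector. For Z-eigenpairs, Kileel and Pereira \cite{KP} proved that the shifted power iterates converge at a power rate.

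Recently, Chen, Zhu and Cartis \cite{CZC} applied Dinkelbach's method \cite{Dink} to the ratio $\A\x^d/\B\x^d$. Each outer iteration has to minimize $(\A-\theta\B)\x^d$ over $S$. Writing $\A$ again for the tensor of this subproblem, they pass to the multilinear model
\begin{equation}\label{MOP}
\min_{\bt\in\Lambda}\ h(\bt)=\A(\bt)-\alpha\cR(\bt),\qquad \bt=(\x_1,\dots,\x_d)\in\Lambda=S\times\dots\times S.
\end{equation}
Here $\alpha\ge\|\A\|_F$, and $\cR$ is a multilinear form with $\cR(\x,\dots,\x)=\|\x\|^d$. They solve \eqref{MOP} by proximal alternating minimization (PAM). Their main result \cite[Theorems 3--5]{CZC} states that the iterates converge to a KKT point $\bar\bt$ of \eqref{MOP} and that
\begin{equation}\label{rate}
\|\bt^{(k)}-\bar\bt\|=O\big(k^{-1/(N-2)}\big)
\end{equation}
with $N=d(3d-3)^{dn-1}$. Already for $d=4$ and $n=3$, this number exceeds $10^{11}$. Moreover, the blocks of a KKT point may point in different directions, so the result does not guarantee that an eigenvector is found.

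The closest other results concern the higher-order power method (HOPM), which is PAM without regularization or proximal terms. Uschmajew \cite{Usch} proved that its iterates converge. Hu and Li \cite{HL} gave an explicit sublinear rate, and proved R-linear convergence for almost all tensors by showing that their KKT points are nondegenerate; see also Friedland and Ottaviani \cite{FO}. Symmetric tensors form a null set in the space of all tensors, so these generic statements do not apply to \eqref{MOP}. Hu \cite{Hu} proved that the Z-eigenvectors of a generic symmetric tensor are nondegenerate on the single sphere $S$. This leaves open both the KKT points with unequal blocks and the directions in which equal blocks separate. Finally, Banach's theorem \cite{Banach,CHLZ,Fried} provides a symmetric global optimum, but it does not describe the other critical points, as noted in \cite{MRU}.

We make three contributions.
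\begin{enumerate}
\item We prove that, for any fixed regularization term and almost every \emph{symmetric} tensor, all KKT points of \eqref{MOP} are nondegenerate (Theorem \ref{thm:morse}). Consequently, the algorithm of \cite{CZC}, with no modification, converges R-linearly from every starting point (Theorem \ref{thm:linear}). The same argument shows that HOPM on a generic symmetric tensor converges linearly to an eigenvector from almost every starting point.

\item For \emph{every} symmetric tensor, we show that the condition $\alpha\ge\|\A\|_F$ forces blocks to merge when PAM starts from the previous Dinkelbach iterate. Then \eqref{rate} holds with $N=d(3d-3)^{d(n-1)/2-1}$ for the regularization term displayed in \cite{CZC}. For its symmetrization, the limit is an eigenvector and $N=d(3d-3)^{n-2}$ (Theorem \ref{thm:all}), while no value below $d(d/2)^{n-2}$ is possible (Theorem \ref{thm:lower}). For $d=4$ and $n=3$, these three numbers are $2916$, $36$ and $8$.

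\item We extend these results to the outer iteration. One PAM sweep per Dinkelbach update is enough for convergence to a solution of \eqref{GEP}, and no subproblem has to be solved globally (Theorem \ref{thm:dink}).
\end{enumerate}

Section \ref{Sec2} collects notation and known tools. Section \ref{Sec3} contains the analysis of PAM. Section \ref{Sec4} treats generalized eigenpairs, and Section \ref{Sec5} lists what remains open.

\section{Preliminaries}\label{Sec2}

Unless stated otherwise, $n\ge2$ and $d\ge4$ is even. We write $[d]=\{1,\dots,d\}$, and $S^{d,n}$ for the space of real symmetric tensors of order $d$ and dimension $n$. The letters $c$ and $C$ denote positive constants that may change from line to line. A tensor $\A$ is identified with the multilinear form $\A(\bt)=\langle\A,\x_1\circ\dots\circ\x_d\rangle$. Its spectral norm $\|\A\|_2=\max_{\bt\in\Lambda}|\A(\bt)|$ is at most its Frobenius norm $\|\A\|_F$.

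\begin{lemma}[Banach \cite{Banach}]\label{lem:banach}
A symmetric tensor $\A$ of any order $d$ satisfies $\|\A\|_2=\max_{\x\in S}|\A\x^d|$.
\end{lemma}

Let $h$ be a multilinear form, and let $\grad$ denote the Riemannian gradient on $\Lambda$. A point $\bt$ is a KKT point if $\grad h(\bt)=\zero$, that is, if $\nabla_{\x_i}h(\bt)=h(\bt)\x_i$ for all $i$. For a tangent vector $\bxi=(\bxi_1,\dots,\bxi_d)$, with $\bxi_i\perp\x_i$, put
\[
Q_h(\bxi)=\sum_{i\ne i'}h(\bt\,|\,\bxi_i,\bxi_{i'})-h(\bt)\|\bxi\|^2,
\]
where the notation means that $\x_i$ and $\x_{i'}$ are replaced by $\bxi_i$ and $\bxi_{i'}$. This expression is linear in $h$. At a KKT point it is the Hessian of $h$ on $\Lambda$, and the point is called \emph{nondegenerate} if $Q_h$ is nonsingular.

Let $I_1,\dots,I_\ell$ be a partition of $[d]$, and suppose that $\x_i=\y_j$ for all $i\in I_j$. The tangent space at $\bt$ is the orthogonal sum of
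\[
V_\bt=\{\bxi:\ \bxi_i=\bxi_{i'}\text{ if $i,i'$ lie in the same part}\},\qquad
W_\bt=\Big\{\bxi:\ \sum_{i\in I_j}\bxi_i=\zero\text{ for all }j\Big\}.
\]
Suppose that $h$ is symmetric within each part. If $|I_j|\ge2$, let $M_j$ be the symmetric bilinear form obtained from $h(\bt)$ by leaving two blocks of $I_j$ free. Then
\begin{equation}\label{QW}
Q_h(\bxi)=-\sum_{j:\,|I_j|\ge2}\ \sum_{i\in I_j}\Big(M_j(\bxi_i,\bxi_i)+h(\bt)\|\bxi_i\|^2\Big),\qquad \bxi\in W_\bt.
\end{equation}
Indeed, the terms with $i,i'$ in two different parts sum to zero by multilinearity. The terms inside $I_j$ sum to $M_j(\sum\bxi_i,\sum\bxi_i)-\sum M_j(\bxi_i,\bxi_i)$.

For $N\ge2$, a smooth function $\Phi$ has \emph{Kurdyka--{\L}ojasiewicz (KL) exponent} $1-1/N$ at $\bar\bt$ if
\[
|\Phi(\bt)-\Phi(\bar\bt)|^{1-1/N}\le C\|\grad\Phi(\bt)\|\quad\text{for all $\bt$ near $\bar\bt$}.
\]
By {\L}ojasiewicz's theorem, an analytic function has such an exponent at every point. At a nondegenerate critical point one can take $N=2$. The property does not depend on local coordinates. It is also preserved when $\Phi-\Phi(\bar\bt)$ is multiplied by a smooth positive function, since the extra term in the gradient is $O(|\Phi-\Phi(\bar\bt)|)$.

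\begin{lemma}[D'Acunto and Kurdyka \cite{DK}]\label{lem:DK}
A real polynomial of degree at most $d$ in $\nu$ variables has KL exponent $1-1/N$ at every point, where $N=d(3d-3)^{\nu-1}$.
\end{lemma}

The next lemma is standard \cite{AMA,AB}. We include the proof of the form that we use.

\begin{lemma}\label{lem:KL}
Let $\Phi$ be analytic on $\Lambda$, let $\bt^{(k)}\in\Lambda$, and put $\Delta_k=\|\bt^{(k+1)}-\bt^{(k)}\|$. Suppose that, for all large $k$,
\[
\Phi(\bt^{(k)})-\Phi(\bt^{(k+1)})\ge c\Delta_k^2,\qquad \|\grad\Phi(\bt^{(k)})\|\le C\Delta_k .
\]
Then $\bt^{(k)}$ converges to a critical point $\bar\bt$. If $\Phi$ has KL exponent $1-1/N$ at $\bar\bt$, then the convergence is R-linear for $N=2$, and \eqref{rate} holds for $N>2$.
\end{lemma}

\begin{proof}
Let $\bar\bt$ be a cluster point. It is critical because $\Delta_k\to0$, and $r_k=\Phi(\bt^{(k)})-\Phi(\bar\bt)$ eventually decreases to $0$. We may assume $r_k>0$, since otherwise the sequence is eventually constant. Whenever $\bt^{(k)}$ is near $\bar\bt$, we have $\Delta_k\ge cr_k^{1-1/N}$, and so
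\[
r_k-r_{k+1}\ge cr_k^{1-1/N}\Delta_k,\qquad r_k-r_{k+1}\ge cr_k^{2-2/N}.
\]
By concavity, the first inequality gives $\Delta_k\le C(r_k^{1/N}-r_{k+1}^{1/N})$. Hence the sequence eventually stays near $\bar\bt$ and converges to it, with $\|\bt^{(k)}-\bar\bt\|\le Cr_k^{1/N}$. The second inequality gives $r_{k+1}\le(1-c)r_k$ if $N=2$. If $N>2$, it gives $r_{k+1}^{2/N-1}-r_k^{2/N-1}\ge c$ by convexity, so that $r_k=O(k^{-N/(N-2)})$.
\end{proof}

\section{PAM for Symmetric Tensor Eigenvalue Problems}\label{Sec3}

We first recall the algorithm and relate the KKT points of \eqref{MOP} to eigenvectors. We then derive the convergence rates, first for almost every tensor and then for every tensor.

\subsection{The PAM Algorithm and Its Regularization Term}

\begin{algo}[PAM, {\cite[Algorithm 2]{CZC}}]\label{alg:pam}
Choose $\bt^{(0)}\in\Lambda$ and $\gamma_1,\dots,\gamma_d\ge0$. For $k=0,1,\dots$, perform the \emph{sweep}
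\[
\x_i^{(k+1)}\in\argmin_{\x\in S}\ h\big(\x_1^{(k+1)},\dots,\x_{i-1}^{(k+1)},\x,\x_{i+1}^{(k)},\dots,\x_d^{(k)}\big)+\frac{\gamma_i}{2}\|\x-\x_i^{(k)}\|^2,\quad i=1,\dots,d.
\]
\end{algo}

As in \cite{CZC}, we analyze the infinite sequence and omit the stopping test. We consider two regularization terms $\cR$. The first is the one displayed in \cite{CZC},
\[
\cP(\bt)=\langle\x_1,\x_2\rangle\langle\x_3,\x_4\rangle\cdots\langle\x_{d-1},\x_d\rangle .
\]
The second is its symmetrization $\E$, the symmetric tensor with $\E\x^d=\|\x\|^d$. If $\cR=\E$ and $\alpha\ge\|\A\|_2$, then Lemma \ref{lem:banach} shows that the optimal value of \eqref{MOP} is $\min_S\A\x^d-\alpha$. This is the equivalence sought in \cite[Corollary 1]{CZC}. It can fail for $\cP$, which is why we treat both terms.

\begin{example}\label{ex1}
Let $n=2$, $d=4$ and $\A\x^4=6x_1^2x_2^2$, so that $\min_S\A\x^4=0$. For $\bu=(1,1)^\top/\sqrt2$ and $\bv=(1,-1)^\top/\sqrt2$, we have $(\A-\alpha\cP)(\bu,\bu,\bv,\bv)=-\frac12-\alpha<-\alpha$, whatever the value of $\alpha$.
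\end{example}

\begin{lemma}\label{lem:sweep}
Let $h$ be a multilinear form, and let $\bt^+$ result from $\bt$ by one sweep. Then
\[
h(\bt)-h(\bt^+)\ge\tfrac12\max\{\min_i\gamma_i,\,-h(\bt)\}\,\|\bt^+-\bt\|^2,\qquad
\|\grad h(\bt)\|\le C\|\bt^+-\bt\|,
\]
where $C$ depends only on $d$, the $\gamma_i$ and an upper bound for $\|h\|_2$.
\end{lemma}

\begin{proof}
Let $\bc_i$ be the gradient of $h$ in block $i$ at the moment when this block is updated, and put $\g_i=\gamma_i\x_i-\bc_i$. The subproblem maximizes $\langle\g_i,\x\rangle$ over $S$, so $\g_i=\|\g_i\|\x_i^+$. The update therefore decreases $h$ by
\[
\langle\bc_i,\x_i-\x_i^+\rangle=\tfrac12(\gamma_i+\|\g_i\|)\|\x_i^+-\x_i\|^2 .
\]
Since $\langle\bc_i,\x_i\rangle$ is the value of $h$ just before the update, we also have
\begin{equation}\label{gi}
\|\g_i\|\ge\langle\g_i,\x_i\rangle\ge\gamma_i-h(\bt).
\end{equation}
Summing over $i$ gives the first inequality. Next, $\bc_i$ and $-\|\g_i\|(\x_i^+-\x_i)$ have the same projection onto $\x_i^\perp$. Moreover, $\|\g_i\|\le\gamma_i+\|h\|_2$ and $\|\bc_i-\nabla_{\x_i}h(\bt)\|\le\|h\|_2\sum_{j<i}\|\x_j^+-\x_j\|$. The second inequality follows.
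\end{proof}

\subsection{Relationship between KKT Points and Eigenvectors}

The rotation in the next lemma is familiar from the study of global optima; see \cite[Proposition 2]{Fried} and \cite{CHLZ}. We apply it at arbitrary KKT points.

\begin{lemma}\label{lem:rot}
Let $h$ be symmetric in blocks $i$ and $j$, and let $\bt$ be a KKT point with $\x_i\ne\pm\x_j$. Then $h(\bt)=h(\bt')$ for some $\bt'\in\Lambda$ whose blocks $i$ and $j$ are orthogonal. Moreover, $Q_h(\bxi)=0$ for some tangent vector $\bxi\ne\zero$ at $\bt$.
\end{lemma}

\begin{proof}
Put $\lambda=h(\bt)$, and let $M$ be the symmetric matrix obtained by fixing the other blocks. Then $M\x_i=\lambda\x_j$ and $M\x_j=\lambda\x_i$. The unit vectors $\bu$ and $\bv$ along $\x_i+\x_j$ and $\x_i-\x_j$ are orthogonal, and they satisfy $M\bu=\lambda\bu$ and $M\bv=-\lambda\bv$. Hence $h=\lambda$ along the regular curve on which the two blocks are $\cos\phi\,\bu\pm\sin\phi\,\bv$. This curve passes through $\bt$, and the two blocks are orthogonal at $\phi=\pi/4$. We take $\bxi$ to be its velocity at $\bt$.
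\end{proof}

Divide $[d]$ into $\ell$ \emph{groups}: the $\ell=d/2$ pairs $\{1,2\},\dots,\{d-1,d\}$ if $\cR=\cP$, and the single group $[d]$, with $\ell=1$, if $\cR=\E$. In both cases $h=\A-\alpha\cR$ is symmetric within each group. We will use the condition
\begin{equation}\label{shift}
\alpha>0,\qquad\alpha\ge\min\{\|\A\|_F,\ 2\|\A\|_2\},
\end{equation}
which for $\A\ne0$ follows from the requirement $\alpha\ge\|\A\|_F$ of \cite{CZC}.

\begin{lemma}\label{lem:gap}
Assume \eqref{shift}. If two blocks of $\bt\in\Lambda$ in the same group are orthogonal, then $|h(\bt)|<\alpha$.
\end{lemma}

\begin{proof}
Call these blocks $\bu$ and $\bv$. It suffices to prove that
\begin{equation}\label{two}
|\cR(\bt)|\le\frac{d-2}{2(d-1)},\qquad |\A(\bt)|<\frac{d}{2(d-1)}\,\alpha .
\end{equation}
Clearly $\cP(\bt)=0$. To bound $\E$ and $\A$, we may assume that the other $d-2$ blocks all equal some $\w\in S$, by Lemma \ref{lem:banach} applied in those blocks. Put $a=\langle\bu,\w\rangle$ and $b=\langle\bv,\w\rangle$, so that $a^2+b^2\le1$ and $|ab|\le\frac12$. Differentiating $\|\w\|^d$ twice gives
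\begin{equation}\label{Ehess}
\E\w^{d-2}=\frac{I+(d-2)\w\w^\top}{d-1}.
\end{equation}
Thus $\E(\bt)=\frac{d-2}{d-1}ab$, which proves the first bound.

The second bound is immediate if $\alpha\ge2\|\A\|_2$. Suppose instead that $\alpha\ge\|\A\|_F$, and let $\mathcal X$ be the symmetrization of $\bu\circ\bv\circ\w\circ\dots\circ\w$. Then $|\A(\bt)|\le\alpha\|\mathcal X\|_F$. The number $d!\,\|\mathcal X\|_F^2$ is the permanent of the Gram matrix of $\bu,\bv,\w,\dots,\w$. Expanding it along the first two rows yields
\[
\|\mathcal X\|_F^2=\frac{1+(d-2)(a^2+b^2)+(d-2)(d-3)a^2b^2}{d(d-1)}\le\frac{d^2-d+2}{4d(d-1)}<\frac{d^2}{4(d-1)^2}.
\]
The last inequality is equivalent to $2d^2-3d+2>0$. This proves \eqref{two}.
\end{proof}

Changing the signs of an even number of blocks preserves $h$ and commutes with Algorithm \ref{alg:pam}. We use such changes freely.

\begin{proposition}\label{prop:merge}
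Assume \eqref{shift}, and let $\bar\bt$ be a KKT point of \eqref{MOP} with $\lambda=h(\bar\bt)\le-\alpha$. After an even number of sign changes, all blocks in the $j$th group equal one vector $\y_j$, and $Q_h$ is positive definite on $W_{\bar\bt}$. If $\cR=\E$, the common block $\x$ satisfies $\A\x^{d-1}=(\lambda+\alpha)\x$.
\end{proposition}

\begin{proof}
By Lemmas \ref{lem:rot} and \ref{lem:gap}, blocks in the same group are parallel. Let $\bt'$ be a point obtained by making them equal through sign changes. Then $\cR(\bt')=1$, so $h(\bt')\le\|\A\|_2-\alpha\le0$. Since $\lambda<0$, the number of changes is even.

For a unit vector $\bu\perp\y_j$, the unit vectors $(\bu\pm\y_j)/\sqrt2$ are orthogonal. Lemma \ref{lem:gap} and the identity $M_j(\y_j,\y_j)=\lambda$ give $\frac12(M_j(\bu,\bu)-\lambda)<\alpha$. Hence
\[
M_j(\bu,\bu)+\lambda<2(\alpha+\lambda)\le0,
\]
and \eqref{QW} is positive definite. For $\cR=\E$, the KKT condition reads $\A\x^{d-1}-\alpha\x=\lambda\x$.
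\end{proof}

\subsection{Linear Convergence for Almost Every Symmetric Tensor}

For unstructured tensors, generic nondegeneracy follows from Sard's theorem, because a perturbation of the tensor can move $\grad h(\bt)$ in any direction. A symmetric perturbation cannot do so when blocks coincide: its gradient lies in $V_\bt$. We therefore treat each pattern of coincidences separately, and control $W_\bt$ through second derivatives.

For a partition $\pi=\{I_1,\dots,I_\ell\}$ of $[d]$, let $\Lambda_\pi$ be the set of points with $\x_i=\y_j$ for $i\in I_j$, where $\y_1,\dots,\y_\ell\in S$ are pairwise nonparallel. It is a semialgebraic submanifold of dimension $\ell(n-1)$ with tangent spaces $V_\bt$.

\begin{lemma}\label{lem:interp}
Let $\bt\in\Lambda_\pi$. The following data of a tensor $\cC\in S^{d,n}$ can be prescribed arbitrarily and simultaneously: the value $\cC(\bt)$, the derivative of $\cC$ at $\bt$ along $V_\bt$, and the restrictions of its forms $M_j$ to $\y_j^\perp$ for all $j$ with $|I_j|\ge2$.
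\end{lemma}

\begin{proof}
Symmetric tensors correspond bijectively to linear functionals on the space of forms of degree $d$ in $\z\in\R^n$, through $\prod_i\langle\bv_i,\z\rangle\mapsto\cC(\bv_1,\dots,\bv_d)$. Put $L_j(\z)=\langle\y_j,\z\rangle$ and $P=\prod_jL_j^{|I_j|}$. Up to nonzero factors, the data are the values of this functional on the forms
\[
P,\qquad u_jP/L_j,\qquad q_jP/L_j^2 .
\]
Here $u_j$ and $q_j$ range over the linear and quadratic forms that depend only on the projection of $\z$ onto $\y_j^\perp$, and $q_j=0$ if $|I_j|=1$. It suffices to show that the sum of these spaces of forms is direct. A linear relation, divided by $P$, reads
\[
a+\sum_j\frac{u_j}{L_j}+\sum_j\frac{q_j}{L_j^2}=0 .
\]
Multiply by $L_j^2$, and let $\z$ tend to a point of $\y_j^\perp$ at which no other $L_{j'}$ vanishes. Such points are dense in $\y_j^\perp$, because the vectors are pairwise nonparallel. Thus $q_j$ vanishes on $\y_j^\perp$, and so $q_j=0$. Multiplying by $L_j$ instead now gives $u_j=0$. Finally, $a=0$.
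\end{proof}

\begin{theorem}[Generic nondegeneracy]\label{thm:morse}
Let $d\ge2$ be any integer, and let $\mathcal T$ be any tensor of order $d$ and dimension $n$, symmetric or not. There is a nonzero polynomial $\chi$ on $S^{d,n}$ such that, whenever $\chi(\A)\ne0$, all KKT points of $h_\A=\A-\mathcal T$ on $\Lambda$ are nondegenerate. In particular, they are finite in number.
\end{theorem}

\begin{proof}
The set of tensors $\A$ with a degenerate KKT point is semialgebraic. A semialgebraic null set lies in the zero set of a nonzero polynomial, so it suffices to show that this set is null. (For this and the dimension counts below, see \cite{BCR}.) Sign changes of blocks multiply $h_\A$ by $\pm1$. It is therefore enough to consider KKT points in $\Lambda_\pi$, for each of the finitely many partitions $\pi$.

Put $D=\dim S^{d,n}$ and $\nu=\dim\Lambda_\pi$, and define
\[
\Gamma=\{(\A,\bt)\in S^{d,n}\times\Lambda_\pi:\ \grad h_\A(\bt)\perp V_\bt\}.
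\]
By Lemma \ref{lem:interp}, for each $\bt$ the derivative of $h_\A$ along $V_\bt$ is a surjective affine function of $\A$. Hence each fiber $\Gamma_\bt$ is an affine space of dimension $D-\nu$. A semialgebraic subset of $\Gamma$ of dimension less than $D$ projects to a null subset of $S^{d,n}$. We examine the three blocks of the Hessian in turn.

\emph{Step 1: the block on $V_\bt$.} By the surjectivity just noted and the parametric transversality theorem, the restriction of $h_\A$ to $\Lambda_\pi$ is a Morse function for almost every $\A$. For these tensors, $Q_{h_\A}$ is nonsingular on $V_\bt$ at every KKT point $\bt\in\Lambda_\pi$.

\emph{Step 2: the mixed block.} Since $\A$ is symmetric, $\grad\A(\bt)\in V_\bt$ for all $\bt\in\Lambda_\pi$. Hence every KKT point in $\Lambda_\pi$ belongs to the semialgebraic set
\[
Z=\{\bt\in\Lambda_\pi:\ \grad\mathcal T(\bt)\in V_\bt\},
\]
which does not depend on $\A$. Let $Z^\circ$ be its interior in $\Lambda_\pi$. The set $Z\setminus Z^\circ$ has dimension less than $\nu$, so the part of $\Gamma$ above it has dimension less than $D$. Thus, for almost every $\A$, each KKT point $\bt\in\Lambda_\pi$ lies in $Z^\circ$. Along $Z^\circ$, the vector field $\grad h_\A$ is tangent to $\Lambda_\pi$. Its linearization at the zero $\bt$, which is the Hessian operator, therefore maps $V_\bt$ into itself. So the mixed block vanishes.

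\emph{Step 3: the block on $W_\bt$.} We may assume $W_\bt\ne\{\zero\}$. Given $\bt$, Lemma \ref{lem:interp} provides a tensor $\cC$ with $\cC(\bt)=0$, with zero derivative along $V_\bt$, and with $M_j=-I$ on $\y_j^\perp$ whenever $|I_j|\ge2$. If $\A\in\Gamma_\bt$, then $\A+s\cC\in\Gamma_\bt$ for all $s\in\R$. Formula \eqref{QW}, applied to $\cC$, gives
\[
Q_{h_{\A+s\cC}}(\bxi)=Q_{h_\A}(\bxi)+s\|\bxi\|^2,\qquad\bxi\in W_\bt .
\]
The determinant of this block is thus a nonzero polynomial on every fiber $\Gamma_\bt$. Its zero set in $\Gamma$ has dimension at most $\nu+(D-\nu-1)<D$.

Outside the three null sets found above, the Hessian at every KKT point in $\Lambda_\pi$ is block diagonal with nonsingular blocks. Finiteness follows from the compactness of $\Lambda$.
\end{proof}

We can now state the first improvement of \eqref{rate}. The proof of part (ii) uses the known principle that descent methods avoid strict saddles \cite{Lee}, which we verify directly for PAM.

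\begin{theorem}[Linear convergence]\label{thm:linear}
Fix $\alpha\ge0$ and $\cR\in\{\cP,\E\}$. The following statements hold for all $\A\in S^{d,n}$ outside the zero set of a nonzero polynomial.

{\rm(i)} For all $\gamma_1,\dots,\gamma_d>0$ and every $\bt^{(0)}\in\Lambda$, Algorithm \ref{alg:pam} converges to a KKT point $\bar\bt$ of \eqref{MOP}, and there are $C>0$ and $q\in(0,1)$ such that
\[
\|\bt^{(k)}-\bar\bt\|\le Cq^k .
\]
If $h(\bt^{(0)})<0$, the same holds for all $\gamma_1,\dots,\gamma_d\ge0$.

{\rm(ii)} Let $\cR=\E$, and let the $\gamma_i$ be all positive or all zero. For almost every $\bt^{(0)}$ with $h(\bt^{(0)})<0$, the limit is a strict local minimizer of \eqref{MOP} of the form $(\pm\x,\dots,\pm\x)$, where $\x$ is a Z-eigenvector of $\A$.
\end{theorem}

\begin{proof}
(i) By Theorem \ref{thm:morse} with $\mathcal T=\alpha\cR$, the function $h$ has KL exponent $1/2$ at every KKT point. The claim follows from Lemmas \ref{lem:sweep} and \ref{lem:KL}.

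(ii) By \eqref{gi}, the sweep is a smooth map $T$ of $\Omega=\{\bt:h(\bt)<0\}$ into itself, and it fixes the KKT points in $\Omega$. Suppose that the Hessian at the limit is positive definite. Then all blocks are parallel by Lemma \ref{lem:rot}, and the KKT condition shows that they are Z-eigenvectors. Since the KKT points are nondegenerate and finite in number, it remains to consider one point $\bar\bt\in\Omega$ at which $Q=Q_h$ takes a negative value, and to show that it attracts only a null set.

Use local coordinates $\z$ centered at $\bar\bt$, and let $J$ be the derivative of $T$ there. Lemma \ref{lem:sweep} and nondegeneracy give $h(T\z)\le h(\z)-c\|\z\|^2$ near $\zero$. Comparing second-order terms, we obtain $Q(J\bxi)\le Q(\bxi)-c\|\bxi\|^2$. Since $T$ is continuously differentiable, it follows that
\[
Q(T\z-T\z')\le Q(\z-\z')
\]
for $\z,\z'$ in a small neighborhood $O\subset\Omega$, which we take to be a product of neighborhoods of the blocks. Let $X$ be the Borel set of points whose orbits stay in $O$ and converge to $\bar\bt$. Iterating the last inequality and passing to the limit gives $Q(\z-\z')\ge0$ for $\z,\z'\in X$. A line parallel to a fixed negative direction of $Q$ thus meets $X$ at most once, and $X$ is null by Fubini's theorem. The set attracted by $\bar\bt$ is $\bigcup_kT^{-k}(X)$.

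Suppose that all $\gamma_i>0$. With the other blocks fixed, the derivative of $\x_i\mapsto\g_i/\|\g_i\|$ annihilates only tangent vectors parallel to $\g_i$. There are no nonzero such vectors, as $\langle\g_i,\x_i\rangle>0$ by \eqref{gi}. So $T$ is a local diffeomorphism, and each $T^{-k}(X)$ is null.

Suppose that all $\gamma_i=0$. Then $T$ does not depend on $\x_1$, so $X$ is the product of a neighborhood of $\bar\x_1$ and a null set $X'$. By the symmetry of $h$, the action of $T$ on the last $d-1$ blocks is the $d$th iterate of
\[
U(\z_1,\dots,\z_{d-1})=\Big(\z_2,\dots,\z_{d-1},-\frac{M\z_1}{\|M\z_1\|}\Big),\qquad M=h(\cdot,\cdot,\z_2,\dots,\z_{d-1}).
\]
The map $U$ is a local diffeomorphism wherever $\det M\ne0$. After excluding one more algebraic hypersurface of tensors, $\det M$ is not identically zero, and so it vanishes only on a null set. Hence preimages of null sets under $U$ are null. In particular, $T^{-k}(X)\subset S\times U^{-dk}(X')$ is null.
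\end{proof}

\begin{remark}
(1) The sign condition on $h(\bt^{(0)})$ is harmless, because negating one block negates $h$. If $\alpha=0$, the proof works for every order $d\ge2$, and PAM with all $\gamma_i=0$ is HOPM for $-\A$. Theorem \ref{thm:linear} therefore extends the generic linear rate of \cite{HL} to symmetric tensors.

(2) The parameters need not be fixed in advance. Let $\chi$ be the polynomial of Theorem \ref{thm:morse} for $\mathcal T=\cR$. By scaling, part (i) holds for the Dinkelbach tensor $\A-\theta\B$ and $\alpha>0$ whenever $\chi((\A-\theta\B)/\alpha)\ne0$. If $\chi(\A)\ne0$, this is true for all but finitely many $\alpha$ and, for each of the remaining $\alpha$, for all but finitely many $\theta$.
\end{remark}

\subsection{Convergence Rate for Every Symmetric Tensor}

At a degenerate limit, Proposition \ref{prop:merge} allows us to remove the directions in $W_{\bar\bt}$ before estimating the KL exponent. In the setting of that proposition, let $I_1,\dots,I_\ell$ be the groups. For $\bu=(\bu_1,\dots,\bu_\ell)$ with $\bu_j\perp\y_j$, let $\bt(\bu)$ have the blocks $\y_j+\bu_j$ in the group $I_j$, and put
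\begin{equation}\label{poly}
p(\bu)=h(\bt(\bu))-\lambda\prod_{j=1}^{\ell}\|\y_j+\bu_j\|^{d/\ell}.
\end{equation}
Since $d/\ell$ is even, $p$ is a polynomial of degree at most $d$ in $\ell(n-1)$ variables.

\begin{proposition}\label{prop:reduce}
In the setting of Proposition \ref{prop:merge}, if $p$ has KL exponent $1-1/N$ at $\zero$, then $h$ has KL exponent $1-1/N$ at $\bar\bt$.
\end{proposition}

\begin{proof}
Introduce local coordinates $(\bu,\bxi)$ on $\Lambda$, with $\bxi\in W_{\bar\bt}$, by
\[
\x_i=\frac{\y_j+\bu_j+\bxi_i}{\|\y_j+\bu_j+\bxi_i\|},\qquad i\in I_j,
\]
and write $F(\bu,\bxi)=h(\bt)-\lambda$. The function $F(\cdot,\zero)$ is a smooth positive multiple of $p$, so it has KL exponent $1-1/N$ at $\zero$.

The function $F$ is invariant under permutations of the $\bxi_i$ within each group. The only vector of $W_{\bar\bt}$ fixed by these permutations is $\zero$. Hence $\nabla_{\bxi}F(\bu,\zero)=\zero$ for all $\bu$. By Proposition \ref{prop:merge}, $\nabla^2_{\bxi\bxi}F$ is positive definite near the origin. Taylor's formula now gives
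\begin{equation}\label{split}
c\|\bxi\|^2\le F(\bu,\bxi)-F(\bu,\zero)\le C\|\bxi\|^2,\qquad \|\nabla_{\bxi}F(\bu,\bxi)\|\ge c\|\bxi\| .
\end{equation}
Since $2-2/N\ge1$ and $\nabla_\bu F$ is locally Lipschitz, we conclude that, near the origin,
\[
|F(\bu,\bxi)|^{1-1/N}\le C\|\nabla_\bu F(\bu,\zero)\|+C\|\bxi\|
\le C\|\nabla_\bu F(\bu,\bxi)\|+C\|\bxi\|\le C\|\nabla F(\bu,\bxi)\|.\qedhere
\]
\end{proof}

The next theorem assumes that some iterate satisfies
\begin{equation}\label{level}
h(\bt^{(k)})\le-\alpha .
\end{equation}
Inside the Dinkelbach method this can always be arranged. The parameter $\theta$ is chosen so that the form of the subproblem vanishes at the previous outer iterate $\x$. The starting point $\bt^{(0)}=(\x,\dots,\x)$ then satisfies \eqref{level} with equality.

\begin{theorem}[Rate for every tensor]\label{thm:all}
Let $\A\in S^{d,n}$ and $\gamma_1,\dots,\gamma_d\ge0$ be arbitrary. Assume \eqref{shift}, and assume that \eqref{level} holds for some $k$. Then Algorithm \ref{alg:pam} converges to a KKT point $\bar\bt$, and the following statements hold.

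{\rm(i)} If $\cR=\cP$, then \eqref{rate} holds with $N=d(3d-3)^{d(n-1)/2-1}$.

{\rm(ii)} If $\cR=\E$, then $\bar\bt=(\pm\x,\dots,\pm\x)$ for a Z-eigenvector $\x$ of $\A$, and \eqref{rate} holds with
\[
N=d(3d-3)^{n-2}.
\]

{\rm(iii)} In case {\rm(ii)}, suppose that $\alpha\ge\|\A\|_F$ and that the Riemannian Hessian of $\A\x^d$ on $S$ at $\x$ has smallest eigenvalue $\kappa>0$. Then
\[
\limsup_{k\to\infty}\|\bt^{(k)}-\bar\bt\|^{1/k}\le1-\frac{\min\{\kappa/d,\ \alpha/2\}}{2\alpha+\max_i\gamma_i}.
\]
\end{theorem}

\begin{proof}
By Lemmas \ref{lem:sweep} and \ref{lem:KL}, the iterates converge to a KKT point with $h(\bar\bt)\le-\alpha$. Propositions \ref{prop:merge} and \ref{prop:reduce} apply to this point. Lemma \ref{lem:DK} with $\nu=\ell(n-1)$ and Lemma \ref{lem:KL} then give (i) and (ii).

For (iii), we may assume $\bar\bt=(\x,\dots,\x)$. Put $L=-h(\bar\bt)\in[\alpha,2\alpha]$ and $\epsilon=\min\{\kappa/d,\alpha/2\}$. Let $M$ be the restriction of the matrix $(\A-\alpha\E)\x^{d-2}$ to $\x^\perp$, and let $\mu$ be an eigenvalue of $M$ with unit eigenvector $\bu$. The Riemannian Hessian in the statement is $d((d-1)M+LI)$, so $(d-1)\mu\ge-L+\kappa/d$. On the other hand, the symmetrization of $\bu\circ\bu\circ\x\circ\dots\circ\x$ has Frobenius norm $\binom d2^{-1/2}$. Together with \eqref{Ehess}, this gives
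\[
(d-1)\mu\le(d-1)\binom d2^{-1/2}\alpha-\alpha\le(\sqrt2-1)\alpha\le L-\frac\alpha2 .
\]
Hence $(d-1)\|M\|_2\le L-\epsilon$. The sweep is smooth near $\bar\bt$, where $\g_i=(\gamma_i+L)\x$. Its derivative $\bxi\mapsto\bxi^+$ at $\bar\bt$ is determined by
\[
(\gamma_i+L)\bxi_i^+=\gamma_i\bxi_i-M\Big(\sum_{j<i}\bxi_j^++\sum_{j>i}\bxi_j\Big).
\]
Induction on $i$ shows that $\|\bxi_i^+\|\le\big(1-\epsilon/(\gamma_i+L)\big)\max_j\|\bxi_j\|$. So the derivative contracts the norm $\max_j\|\bxi_j\|$ by the stated factor, and (iii) follows.
\end{proof}

Sublinear convergence is known to occur for HOPM \cite{EK}. We now show that the value of $N$ in part (ii) has the correct order $d^{n-1}$ for every fixed $n$, and that it is exact for $n=2$. The polynomial in the proof is the classical chain of squares; see Koll\'ar \cite{Kollar}.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\cR=\E$ and $m=d(d/2)^{n-2}$. There is a tensor $\cC\in S^{d,n}$ with the following property. For all $\beta>\|\cC\|_F$ and $\gamma_1,\dots,\gamma_d\ge0$, there is a nonempty open set of vectors $\x\in S$ such that the Dinkelbach subproblem with
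\[
\theta=\cC\x^d,\qquad\A=\cC-\theta\E,\qquad\alpha=\beta-\theta,\qquad\bt^{(0)}=(\x,\dots,\x)
\]
satisfies $\alpha>\|\A\|_F$ and $h(\bt^{(0)})=-\alpha$, and its PAM iterates satisfy
\[
\|\bt^{(k)}-\bar\bt\|\ge c\,k^{-1/(m-2)}\qquad\text{for all }k\ge1 .
\]
\end{theorem}

\begin{proof}
Put $r=d/2$, and define $\cC$ by homogenizing the polynomial
\[
p(\bu)=\sum_{j=1}^{n-2}(u_{j+1}-u_j^r)^2+u_{n-1}^d,\qquad\bu\in\R^{n-1},
\]
so that $\cC(1,\bu)^d=p(\bu)$. The conditions on $\alpha$ and $\bt^{(0)}$ hold for $\x$ near $\e_1$, where $\theta$ is small. The objective $h=\cC-\beta\E$ does not depend on $\x$. By Lemma \ref{lem:banach}, $F=h+\beta$ is nonnegative on $\Lambda$. It vanishes at $\bar\bt=(\e_1,\dots,\e_1)$, and the polynomial \eqref{poly} at this point is $p$.

The polynomial $p$ vanishes only at $\zero$, where its Hessian has corank one. By \eqref{split}, $\bar\bt$ is an isolated zero of $F$, and the Hessian of $F$ there also has corank one. The Morse lemma with parameters gives smooth coordinates $(s,\w)$ centered at $\bar\bt$, with $s\in\R$, in which
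\[
F=\varphi(s)+\|\w\|^2,\qquad\varphi\ge0 .
\]
Consider the regular curve with equal blocks given by $u_j=\sigma^{r^{j-1}}$. Along it $F=O(\sigma^m)$, so $\w=O(\sigma^2)$ and $s$ is a regular parameter. It follows that $\varphi(s)=O(s^m)$, and hence $\varphi'(s)=O(|s|^{m-1})$. It also follows that, for every $\eta>0$, the open cone $\|\w\|<\eta|s|$ contains points with equal blocks arbitrarily close to $\bar\bt$. We start from any such point that is close enough, with $\eta$ to be chosen below.

Put $\Delta_k=\|\bt^{(k+1)}-\bt^{(k)}\|$. Lemma \ref{lem:sweep} gives $\Delta_k\le CF(\bt^{(k)})^{1/2}\le CF(\bt^{(0)})^{1/2}$. Since $F$ is bounded away from zero on any small closed shell around $\bar\bt$, the iterates remain in any prescribed neighborhood of $\bar\bt$ if they start close enough. By the KL inequality, critical points near $\bar\bt$ are zeros of $F$, so the limit is $\bar\bt$. In particular, we may assume that the coordinates $(s_k,\w_k)$ of the iterates satisfy $|s_k|\le\eta$ for all $k$.

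Suppose that $s_k\ne0$ and $\|\w_k\|\le\eta|s_k|$. Then $\Delta_k\le C\eta|s_k|$, and so $|s_{k+1}/s_k-1|\le C\eta$. The decrease estimate in Lemma \ref{lem:sweep} gives
\[
\|\w_{k+1}\|^2-\|\w_k\|^2\le-c\Delta_k^2+C|s_k|^{m-1}\Delta_k .
\]
The gradient estimate in the same lemma gives $\Delta_k\ge c\|\w_k\|$. Using Young's inequality, we obtain
\begin{equation}\label{rec}
\|\w_{k+1}\|^2+c\Delta_k^2\le q\|\w_k\|^2+Cs_k^{2m-2},
\end{equation}
where $q\in(0,1)$, $c$ and $C$ do not depend on the small number $\eta$. As $m\ge4$, for small $\eta$ we have
\[
\frac{\|\w_{k+1}\|^2}{s_{k+1}^2}\le\frac{q\eta^2+C\eta^4}{(1-C\eta)^2}\le\eta^2 .
\]
By induction, \eqref{rec} holds for all $k$. The ratios $\rho_k=\|\w_k\|^2/s_k^{2m-2}$ therefore satisfy $\rho_{k+1}\le(1-C\eta)^{2-2m}(q\rho_k+C)$, so they are bounded if $\eta$ is small.

Now \eqref{rec} yields $|s_{k+1}-s_k|\le C|s_k|^{m-1}$, with a constant that may depend on the starting point. By the mean value theorem, $|s_{k+1}|^{2-m}\le|s_k|^{2-m}+C$. Hence $|s_k|\ge ck^{-1/(m-2)}$, as claimed.
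\end{proof}

\section{Application to Generalized Tensor Eigenpairs}\label{Sec4}

The classical convergence theory of Dinkelbach's method requires global minimizers of the subproblems, whereas PAM only provides KKT points. We now give a version whose convergence needs only one sweep for each value of $\theta$. In this section, $\A$ and $\B$ are the tensors in \eqref{GEP}.

\begin{algo}[Dinkelbach method with single PAM sweeps]\label{alg:dink}
Choose $\x^{(0)}\in S$ and $\gamma_1,\dots,\gamma_d\ge0$. Put $\bt^{(0)}=(\x^{(0)},\dots,\x^{(0)})$, $\theta_0=\A(\bt^{(0)})/\B(\bt^{(0)})$ and $\beta=\|\B\|_F$. Choose $\alpha_0>0$ with $\alpha_0\ge\|\A-\theta_0\B\|_F$, and define
\[
G(\bt)=\B(\bt)+\beta(1-\E(\bt)),\qquad
\Phi(\bt)=\frac{\A(\bt)+(\alpha_0+\beta\theta_0)(1-\E(\bt))}{G(\bt)} .
\]
For $k=0,1,\dots$, do the following.
\begin{enumerate}
\item Compute $\bt^{(k+1)}$ from $\bt^{(k)}$ by one sweep for $h_k=\A-\theta_k\B-\alpha_k\E$.
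\item Set $\theta_{k+1}=\Phi(\bt^{(k+1)})$ and $\alpha_{k+1}=\alpha_0+\beta(\theta_0-\theta_{k+1})$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:dink}
Let $\A,\B\in S^{d,n}$, with $\B$ positive definite. For every $\x^{(0)}$, Algorithm \ref{alg:dink} is well defined, $\theta_k$ decreases to a limit $\bar\theta$, and $\bt^{(k)}$ converges to a point $\bar\bt=(\pm\x,\dots,\pm\x)$ with
\[
\A\x^{d-1}=\bar\theta\B\x^{d-1}.
\]
The rate \eqref{rate} holds with $N=d(3d-3)^{n-2}$. For each $\B$ and almost every $\A$, the convergence is R-linear for all starting points and all admissible parameters.
\end{theorem}

\begin{proof}
Let $b=\min_S\B\x^d>0$. On $S$, the form $(\beta\E-\B)\x^d$ takes values in $[0,\beta-b]$. Lemma \ref{lem:banach} therefore gives $G\ge b$ on $\Lambda$. So $\Phi$ is analytic and bounded on $\Lambda$, and the tensors $h_k$ are uniformly bounded. By construction, $\theta_k=\Phi(\bt^{(k)})$ and
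\begin{equation}\label{ident}
G(\bt)\big(\Phi(\bt)-\theta_k\big)=h_k(\bt)+\alpha_k .
\end{equation}
In particular, $h_k(\bt^{(k)})=-\alpha_k$. A sweep does not increase $h_k$, so $\theta_{k+1}\le\theta_k$ and $\alpha_k\ge\alpha_0$. Lemma \ref{lem:sweep} and \eqref{ident} now give
\[
G(\bt^{(k+1)})(\theta_k-\theta_{k+1})\ge\frac{\alpha_0}2\|\bt^{(k+1)}-\bt^{(k)}\|^2,\qquad
G(\bt^{(k)})\|\grad\Phi(\bt^{(k)})\|\le C\|\bt^{(k+1)}-\bt^{(k)}\| .
\]
By Lemma \ref{lem:KL}, the iterates converge to a critical point $\bar\bt$ of $\Phi$.

Let $\bar\theta$, $\bar\alpha$ and $\bar h$ be the limits of $\theta_k$, $\alpha_k$ and $h_k$. Then $G\cdot(\Phi-\bar\theta)=\bar h+\bar\alpha$, so $\bar\bt$ is a KKT point of $\bar h$ with value $-\bar\alpha$. Moreover,
\[
\bar\alpha=\alpha_0+\beta(\theta_0-\bar\theta)\ge\|\A-\bar\theta\B\|_F .
\]
Proposition \ref{prop:merge} shows that $\bar\bt=(\pm\x,\dots,\pm\x)$ with $(\A-\bar\theta\B)\x^{d-1}=\zero$. The functions $\Phi$ and $\bar h$ have the same KL exponents at $\bar\bt$, and the polynomial \eqref{poly} is $p(\bu)=(\A-\bar\theta\B)(\x+\bu)^d$. The rate follows from Proposition \ref{prop:reduce} and Lemmas \ref{lem:DK} and \ref{lem:KL}.

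Finally, fix $\B$. By Lemma \ref{lem:interp} for the partition with one part, the derivative of $\A\x^d/\B\x^d$ at any point of $S$ is a surjective linear function of $\A$. By transversality, this ratio is a Morse function on $S$ for almost every $\A$. Since $p$ is a smooth positive multiple of the ratio minus $\bar\theta$, it then has KL exponent $1/2$, and the convergence is R-linear.
\end{proof}

\section{Conclusions}\label{Sec5}

We have replaced the sublinear rate of \cite{CZC} by a linear rate for almost every symmetric tensor and every starting point. For all symmetric tensors, the Dinkelbach starting point and the symmetric regularization term lead to an eigenvector, and the worst-case value of $N$ in \eqref{rate} lies between $d(d/2)^{n-2}$ and $d(3d-3)^{n-2}$. The upper bounds carry over to a complete method for generalized eigenpairs. The eigenvalue found need not be the extremal one.

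Some questions remain. We have not improved the bound of \cite{CZC} when the tensor is exceptional and, at the same time, no iterate satisfies \eqref{level}. Does PAM with $\cR=\E$ reach an eigenvector from almost every starting point even for exceptional tensors? What is the exact worst-case value of $N$ for $n\ge3$? By Proposition \ref{prop:reduce}, a KL exponent valid for all polynomials of degree at most $d$ in $n-1$ variables is also valid in Theorems \ref{thm:all}(ii) and \ref{thm:dink}.

\end{document}
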